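# Sharp Tail Conditions For Root-n Estimation Of A Variance Component With Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we determine how heavy the errors may be in the one-way random effects model with $J\ge2$ replicates before root-$n$ estimation of the variance of the effect breaks down. Tan and Peng applied empirical likelihood (EL) weighting to this model, assuming four moments for both the effect and the errors. Keeping four moments for the effect, we construct an EL-weighted estimator which is root-$n$ asymptotically normal under a much weaker condition on the unknown error distribution. For an error density $g$ whose logarithm has uniformly bounded oscillation on unit intervals, the condition is $\int x^4g(x)^J\,dx<\infty$, and it cannot be weakened. If it fails, then no regular estimator exists at a dense set of effect distributions, even when $g$ is known and finitely many expectation equations with square integrable functions are supplied as side information. Consequently the sharp moment requirement on the errors has order $4/J$. Unimodal error densities need no moments when $J\ge5$. We also obtain the minimax rates over moment classes. For Cauchy errors and effects with a bounded fourth moment, the rate is $n^{-2/5}$ with two replicates and $n^{-1/2}$ with three.

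**Key Words:** empirical likelihood, heavy tails, minimax lower bound, random effects model, side information

## 1. Introduction

Empirical likelihood (Owen (2001); Qin and Lawless (1994)) converts side information into weights on the observations. These weights were inserted into M-estimators by Zhang (1995) and into U-statistics by Yuan *et al.* (2012). Tan and Peng (n.d.) treated general statistical functionals in this way, and Wang and Peng (2023) let the number of constraints grow. In their Example 2.5, Tan and Peng used the method to estimate a variance component, under finite fourth moments of the random effect and of the errors. We ask how far the assumption on the errors can be relaxed, and whether side information can relax it further.

Let $J\ge2$ be fixed and let

$$Y_{ij}=X_i+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,J, \tag{1.1}$$

where the effects $X_i$ have distribution $F$, the errors $\epsilon_{ij}$ have distribution $G$, and all these variables are independent. The mean response is absorbed in $X_i$. The clusters $Z_i=(Y_{i1},\dots,Y_{iJ})^\top$ are i.i.d. copies of $Z=X\mathbf 1+\epsilon$, whose distribution we denote by $Q=Q_{F,G}$. The parameter is $\theta=\theta(F)=\mathrm{Var}(X)$. Write $|y|$ for the maximum norm and $\gamma(x)=G([x,x+1))$ for $x\in\mathbb Z$. We use the following conditions.

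**(C1)** The function $u:\mathbb R^J\to\mathbb R^m$ satisfies $\int u\,dQ=0$, and $W_u=\int uu^\top dQ$ is finite and positive definite.

**(C2)** $\sum_{x\in\mathbb Z}x^4\gamma(x)^J<\infty$.

**(C3)** $G$ has a positive density $g$ such that, for some constant $L$, $g(x+z)\le Lg(x)$ whenever $|z|\le1$.

Condition (C1) is the side information of Tan and Peng. Condition (C3) is needed only to show that (C2) is necessary. Under (C3), condition (C2) is equivalent to

$$\int x^4g(x)^J\,dx<\infty. \tag{1.2}$$

The power $J$ appears because a large error can be mistaken for a large effect only when all $J$ errors in the cluster nearly coincide.

Let $Q_n$ be the empirical measure of the clusters. Its EL-weighted version is $\mathbb Q_n=\sum_i\pi_{ni}\delta_{Z_i}$, where the positive weights $\pi_{ni}$ are determined by

$$\pi_{ni}=\frac1n\,\frac1{1+\zeta_n^\top u(Z_i)},\qquad \sum_{i=1}^n\pi_{ni}u(Z_i)=0.$$

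For a finitely supported probability measure $R$ with characteristic function $\phi_R$, put $c_R(t)=-\partial_1\partial_2\log\phi_R(t)$. This is the covariance of the first two coordinates under the complex weights $e^{\mathrm it^\top y}R(dy)/\phi_R(t)$. Fix a real, even, infinitely differentiable function $\kappa$ with support in $[-1,1]$ and integral one. For $b>0$ and $1\le M\le\infty$, define

$$T_M(R)=\int c_R(t(v))\prod_{j=1}^J\kappa(v_j)\,dv,\qquad t(v)=b\Big(\frac{v_1}M-\sum_{j=2}^Jv_j,\ v_2,\dots,v_J\Big)^\top. \tag{1.3}$$

Set $T_M(R)=0$ if $\phi_R$ has a zero in $t([-1,1]^J)$. The functional $T_M$ is real and translation invariant. Our estimators are $T_M(Q_n)$ and $T_\infty(\mathbb Q_n)$. The number $b$ does not change with $n$. It has to satisfy

**(C4)** $E\min(1,b|Z|)\le c_J$,

where $c_J>0$ depends only on $J$ and is specified in Section 3. Every sufficiently small $b$ qualifies, and Remark 4.1 selects one from the data.

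We prove three results.

1. If $EX^4<\infty$ and (C1), (C2) and (C4) hold, then $T_\infty(\mathbb Q_n)$ is root-$n$ asymptotically normal, with the usual variance reduction from the side information (Theorem 4.2).

2. If (C3) holds and (1.2) fails, then the information bound is infinite at a dense set of distributions $F$ with finite fourth moment. This is so for every $u$ satisfying (C1), even with $G$ known (Theorem 5.1).

3. Let $r>2$ and $p>0$. Over the class with $E|X-EX|^r\le1$ and $E|\epsilon_{11}|^p\le1$, the minimax root mean squared error has order
$$n^{-(r-2)/(2r-s)},\qquad s=\min(4,\,r,\,pJ).$$
If the error density is also unimodal about zero, then $pJ$ is replaced by $(p+1)J-1$ (Theorem 5.2).

Optimality here concerns tail conditions and rates. We do not claim that the limiting variance in Theorem 4.2 equals the information bound.

The closest earlier results use polynomials in the data. The U-statistic of Tan and Peng, which follows Arvesen (1969), is the analysis of variance estimator. Cox and Hall (2002) and Wu, Stute and Zhu (2012) studied moment estimators without normality, and Theorem 2.2 of the latter also assumes four moments of the errors. The squares $Y_{ij}^2$ cancel in the analysis of variance estimator, so Hoeffding's (1948) theorem in fact needs only two moments of the errors. That requirement does not improve with $J$. We know of no earlier root-$n$ theory for $\theta$ with an unknown error distribution of infinite variance, and of no matching lower bound.

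Several of our tools are borrowed. The factorization of the characteristic function in (1.1) underlies Kotlarski (1967), Li and Vuong (1998) and Hall and Yao (2003). Second derivatives of its logarithm were used by Yeredor (2000) and Bonhomme and Robin (2010). The convolution logarithm appears in Buchmann and Grübel (2003), and the martingale interpolation in Section 4 follows Jourdain and Tse (2021). The link between infinite information bounds and the absence of regular estimators is classical, see van der Vaart (1991). The new ingredients are the averaging in (1.3), which works even when the characteristic function of $G$ is not differentiable, the moment bound of Lemma 3.1, and the constructions in Section 5.

Section 2 works through examples. Section 3 gives a series representation of the estimator. In Section 4 we bound its risk and prove asymptotic normality. Section 5 contains the lower bounds.

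## 2. Examples of error distributions and side information

This section illustrates the conditions and the theorems to follow.

**Example 2.1.** Suppose $E|\epsilon_{11}|^{4/J}<\infty$. Then $\sum_xx^4\gamma(x)^J\le(\sum_x|x|^{4/J}\gamma(x))^J<\infty$, so (C2) holds. No smaller order suffices. Let $g_0$ be the logistic density, and let

$$g(x)=c\sum_{k\ge1}2^{-4k/J}\{g_0(x-2^k)+g_0(x+2^k)\}$$

with $c$ the normalizing constant. This density is smooth and symmetric, satisfies (C3), and has all moments of order below $4/J$. Each interval $[2^k,2^k+1]$ contributes at least a fixed positive amount to the integral in (1.2). Hence Theorem 5.1 applies.

**Example 2.2.** Suppose $G$ has a density which is unimodal about zero, and $E|\epsilon_{11}|^p<\infty$ for some $p\ge0$. Monotonicity gives $g(x)\le(p+1)|x|^{-p-1}E|\epsilon_{11}|^p$. Therefore

$$\sum_x(1+|x|)^{(p+1)J-1}\gamma(x)^J\le C\sum_x(1+|x|)^p\gamma(x)<\infty. \tag{2.1}$$

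Thus (C2) holds with moments of order $3/2$, $2/3$ and $1/4$ for $J=2,3,4$ respectively. By Theorem 5.2 these orders are sharp for the minimax rate $n^{-1/2}$. For $J\ge5$ we may take $p=0$, so every unimodal density satisfies (C2).

**Example 2.3.** The Student density with $\nu$ degrees of freedom satisfies (C3). It satisfies (1.2) exactly when $(\nu+1)J>5$. For Cauchy errors and $E(X-EX)^4\le1$, Theorem 5.2 gives the minimax rate $n^{-2/5}$ if $J=2$ and $n^{-1/2}$ if $J\ge3$.

**Example 2.4.** The side information in Example 2.5 of Tan and Peng is that the cluster mean is symmetric about a known point, say zero. Their constraints come from a finite partition of the line. If $F$ and $G$ are symmetric about zero, these constraints hold for all partitions at once. For symmetric errors our lower bounds use only symmetric $F$, so they remain valid when all of this information is given.

## 3. A series representation of the estimator

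In this section, we expand $T_M$ in convolution powers and bound the terms. Write $\hat f(t)=\int e^{\mathrm it^\top y}f(y)\,dy$ and $\langle f_1,f_2\rangle=\int f_1f_2\,dy$. Constants $C$ in this section depend only on $J$, $\kappa$ and $b$.

Fix a real Schwartz function $\eta_1$ on $\mathbb R^J$ with $\hat\eta_1=1$ on $[-2J,2J]^J$. Put

$$\eta(y)=b^J\eta_1(by),\qquad a=\|\eta_1\|_1\ge1,\qquad \lambda=\frac1{10a},\qquad \rho(y)=\|\eta-\eta(\cdot-y)\|_1 .$$

Then $\rho(y)\le C_J\min(1,b|y|)$, where $C_J$ depends only on $\eta_1$. We take $c_J=\lambda/(3C_J)$, so that (C4) implies

$$E\rho(Z)\le\lambda/3. \tag{3.1}$$

For a probability measure $R$, let $\Delta_R=\eta-\eta*R$. Then $\|\Delta_R\|_1\le\int\rho\,dR$, and $\hat\Delta_R=1-\phi_R$ on the cube $\mathscr C=[-2Jb,2Jb]^J$.

Let $K$ be the image of the signed measure $\prod_j\kappa(v_j)\,dv$ under $v\mapsto t(v)$. Its support lies in $[-Jb,Jb]^J$. Put

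$$h(y)=y_1y_2\int e^{\mathrm it^\top y}\,dK(t)=y_1y_2\,\hat\kappa(by_1/M)\prod_{j=2}^J\hat\kappa(b(y_j-y_1)).$$

If $R$ has finite support and $\|\Delta_R\|_1<1$, then on $\mathscr C$ the series $\log\phi_R=-\sum_{k\ge1}\hat\Delta_R^k/k$ can be differentiated term by term. This gives

$$T_M(R)=-\sum_{k\ge1}\frac1k\langle h,\Delta_R^{*k}\rangle. \tag{3.2}$$

When $R$ does not have finite support, we define $T_M(R)$ by (3.2), provided the integrals and the series converge absolutely.

Let $\psi(x)=\min(1+|x|,M)^4$, and set

$$H(y)=\psi(y_1)\prod_{j=2}^J(1+|y_j-y_1|)^{-4},\qquad V_M=E\psi(X)+\sum_{x\in\mathbb Z}\psi(x)\gamma(x)^J .$$

Since $\hat\kappa$ is a Schwartz function and $|y_1y_2|\le(1+|y_1|)^2(1+|y_2-y_1|)$, we have $h^2\le CH$ uniformly in $M$. The following inequalities are immediate from the definitions:

$$\psi(x+z)\le(1+|z|)^4\psi(x),\qquad H(y+z)\le(1+2|z|)^{4J}H(y), \tag{3.3}$$

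$$\psi\Big(\sum_lm_lx_l\Big)\le k^4\max_l\psi(x_l),\qquad H(x\mathbf 1+y)\le16\{\psi(x)+H(y)\}. \tag{3.4}$$

In (3.4) the $m_l$ are positive integers with sum at most $k$.

The error tails enter our bounds through the next lemma. Define the random functions

$$\sigma_i=|\eta|*(\delta_0+Q+2Q_n+\delta_{Z_i}),\qquad i=1,\dots,n.$$

**Lemma 3.1.** *For all $k\ge1$, $E\langle h^2,\sigma_i^{*k}\rangle\le Ck^{5J+4}(5a)^kV_M$.*

*Proof.* Expand the convolution power and collect repeated observations. This shows that $(5a)^{-k}E\langle H,\sigma_i^{*k}\rangle$ is a weighted average of terms

$$EH\Big(N+\sum_lm_lZ_l'\Big).$$

Here the $Z_l'=X_l'\mathbf 1+\epsilon_l'$ are independent copies of $Z$, and the $m_l$ are positive integers with sum at most $k$. The vector $N$ is independent of them and is a sum of $k$ independent vectors with density $|\eta|/a$.

Put $X^*=\sum_lm_lX_l'$ and $S_j=\sum_lm_l\lfloor\epsilon_{lj}'\rfloor$, and let $S=(S_1,\dots,S_J)^\top$. The fractional parts contribute at most $k$ to each coordinate. By (3.3), (3.4) and Minkowski's inequality, the term above is at most

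$$E(1+2k+2|N|)^{4J}\,EH(X^*\mathbf 1+S)\le Ck^{4J}\{E\psi(X^*)+EH(S)\}.$$

If the sum over $l$ is empty, we are done because $V_M\ge1$. Otherwise (3.4) gives $E\psi(X^*)\le k^5E\psi(X)$, and it remains to bound $EH(S)$.

The $S_j$ are i.i.d. on $\mathbb Z$, with mass function $\gamma^*$, say. By (3.4),

$$\psi(x)^{1/J}\gamma^*(x)\le k^{4/J}\sum_l\sum_{z\in\mathbb Z}\psi(z)^{1/J}\gamma(z)\,P\big(S_1-m_l\lfloor\epsilon_{l1}'\rfloor=x-m_lz\big).$$

For each $l$, the inner sum is the convolution of a probability vector with the sequence $\psi^{1/J}\gamma$ placed on $m_l\mathbb Z$. Young's inequality in $\ell^J$ therefore gives

$$\sum_x\psi(x)\gamma^*(x)^J\le k^{4+J}\sum_x\psi(x)\gamma(x)^J .$$

Next, writing $d_1=0$,

$$EH(S)=\sum_{d_2,\dots,d_J\in\mathbb Z}\ \prod_{j=2}^J(1+|d_j|)^{-4}\sum_x\psi(x)\prod_{j=1}^J\gamma^*(x+d_j).$$

By (3.3), $\psi(x)\le\prod_{j=1}^J(1+|d_j|)^{4/J}\psi(x+d_j)^{1/J}$. Hölder's inequality bounds the sum over $x$ by $\prod_j(1+|d_j|)^{4/J}\sum_x\psi(x)\gamma^*(x)^J$. The remaining sum over the $d_j$ converges, since $4/J-4\le-2$. Hence $EH(S)\le Ck^{4+J}V_M$, and the lemma follows. $\square$

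Let $\mathscr R$ be the random convex set of probability measures $R$ with $R\le Q+2Q_n$ and $\|\Delta_R\|_1\le\lambda$. Under (C4) it contains $Q$. Define

$$\xi_z=\eta*(\delta_z-Q),\qquad \varphi_R(z)=\sum_{k\ge0}\langle h,\xi_z*\Delta_R^{*k}\rangle .$$

**Lemma 3.2.** *Suppose $V_M<\infty$. There are random variables $B_1,\dots,B_n$ with $EB_i^2\le CV_M$ such that, almost surely, the following hold for all $R,R'\in\mathscr R$.*

(a) *The integrals and series defining $T_M(R)$ and $\varphi_R(Z_i)$ converge absolutely, and $\sum_{k\ge0}\langle|h|,|\xi_{Z_i}|*|\Delta_R|^{*k}\rangle\le B_i$.*

(b) *$|\varphi_{R'}(Z_i)-\varphi_R(Z_i)|\le B_i\|\Delta_{R'}-\Delta_R\|_1^{1/2}$.*

(c) *If $R'-R=c(\delta_{Z_i}-Q)$, then $|\varphi_{R'}(Z_i)-\varphi_R(Z_i)|\le|c|B_i$.*

(d) *If $R'-R=\sum_ic_i(\delta_{Z_i}-Q)$, then*
$$T_M(R')-T_M(R)=\sum_ic_i\int_0^1\varphi_{R+v(R'-R)}(Z_i)\,dv.$$

*Proof.* If $|f_1|,\dots,|f_k|\le\sigma_i$, the Cauchy–Schwarz inequality gives

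$$\langle|h|,|f_1|*\cdots*|f_k|\rangle\le\langle h^2,\sigma_i^{*k}\rangle^{1/2}\prod_{l=1}^k\|f_l\|_1^{1/2}. \tag{3.5}$$

Each of $|\Delta_R|$, $|\xi_{Z_i}|$ and $|\Delta_{R'}-\Delta_R|$ is at most $\sigma_i$. For the last of these, use $|R'-R|\le Q+2Q_n$. Also $\|\xi_{Z_i}\|_1\le2a$. Take

$$B_i=\frac{2a}\lambda\sum_{k\ge1}k\lambda^{k/2}\langle h^2,\sigma_i^{*k}\rangle^{1/2}.$$

Since $5a\lambda=1/2$, Lemma 3.1 and Minkowski's inequality give $EB_i^2\le CV_M$. Part (a) follows from (3.5).

For (b), apply (3.5) to the terms of

$$\xi_{Z_i}*(\Delta_{R'}^{*k}-\Delta_R^{*k})=\sum_{l=0}^{k-1}\xi_{Z_i}*(\Delta_{R'}-\Delta_R)*\Delta_{R'}^{*l}*\Delta_R^{*(k-1-l)}.$$

For (c), use the same identity with $\Delta_{R'}-\Delta_R=-c\,\xi_{Z_i}$, and take the factor $c$ outside before applying (3.5).

For (d), write $\Delta_v=\Delta_{R+v(R'-R)}$. The function $-k^{-1}\langle h,\Delta_v^{*k}\rangle$ is a polynomial in $v$ with derivative $\sum_ic_i\langle h,\xi_{Z_i}*\Delta_v^{*(k-1)}\rangle$. Integrate over $v$ and sum over $k$, as (a) permits. $\square$

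We next identify the population value of the functional.

**Lemma 3.3.** *Suppose (C4) holds, $EX^2<\infty$ and $V_M<\infty$. Then $|\phi_F|\ge1/2$ on $[-b,b]$. If $\Lambda_F$ is the continuous logarithm of $\phi_F$ with $\Lambda_F(0)=0$, then*

$$T_M(Q)=-\int\Lambda_F''(bv/M)\,\kappa(v)\,dv.$$

*In particular, if these assumptions hold with $M=\infty$, then $T_\infty(Q)=\theta$.*

*Proof.* Let $\ell=-\sum_{k\ge1}\Delta_Q^{*k}/k\in L^1$. By Lemma 3.2(a), $h\ell$ is integrable and $T_M(Q)=\langle h,\ell\rangle$. On $\mathscr C$ we have $|1-\phi_Q|\le\lambda$ and $\phi_Q(t)=\phi_F(\sum_jt_j)\prod_j\phi_G(t_j)$. Each factor thus has modulus at least $1-\lambda$. Taking continuous logarithms,

$$\hat\ell(t)=\Lambda_F\Big(\sum_jt_j\Big)+\sum_j\Lambda_G(t_j),\qquad t\in\mathscr C.$$

The function $\Lambda_G$ need not be differentiable, so we smooth $K$. For $0<\delta<b$, let $K_\delta$ be the convolution of $K$ with a smooth probability density supported in $[-\delta,\delta]^J$. Put $h_\delta(y)=y_1y_2\hat K_\delta(y)$. Then $|h_\delta|\le|h|$, and $h_\delta\to h$ pointwise as $\delta\to0$. Integration by parts and Fubini's theorem give

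$$\langle h_\delta,\ell\rangle=-\int\hat\ell(t)\,\partial_1\partial_2K_\delta(t)\,dt=-\int\Lambda_F''\Big(\sum_jt_j\Big)K_\delta(t)\,dt .$$

The terms $\Lambda_G(t_j)$ drop out because each is free of $t_1$ or free of $t_2$. Let $\delta\to0$, using dominated convergence on the left and continuity of $\Lambda_F''$ on the right. The result follows from $\sum_jt_j(v)=bv_1/M$ and $\Lambda_F''(0)=-\theta$. $\square$

## 4. Risk bound and asymptotic normality

We begin with a bound valid for every $n$ and every error distribution.

**Theorem 4.1.** *Suppose $E|X|^r\le1$ for some $r>2$, (C4) holds, and $\int v^k\kappa(v)\,dv=0$ for $k=1,\dots,\lceil r\rceil$. Let $\tilde\theta_n$ be $T_M(Q_n)$ truncated to $[0,1]$. Then for all $1\le M\le\infty$,*

$$E(\tilde\theta_n-\theta)^2\le C\big(M^{4-2r}+V_M/n\big),$$

*where $C$ depends only on $J$, $\kappa$, $b$ and $r$.*

*Proof.* We may assume $V_M<\infty$. Put

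$$R_i=Q+\frac1n\sum_{l\le i}(\delta_{Z_l}-Q),\qquad i=0,\dots,n,$$

so that $R_0=Q$ and $R_n=Q_n$. Let $\Omega_n$ be the event $\{n^{-1}\sum_i\rho(Z_i)\le2\lambda/3\}$. Since $\rho$ is bounded, (3.1) and Chebyshev's inequality give $P(\Omega_n^c)\le C/n$. On $\Omega_n$ every $R_i$ belongs to $\mathscr R$. Lemma 3.2(c) and (d) then give

$$\Big|T_M(Q_n)-T_M(Q)-\frac1n\sum_{i=1}^n\varphi_{R_{i-1}}(Z_i)\Big|\le\frac1{n^2}\sum_{i=1}^nB_i\qquad\text{on }\Omega_n. \tag{4.1}$$

Let $D_i=\varphi_{R_{i-1}}(Z_i)$ if $\|\Delta_{R_{i-1}}\|_1\le\lambda$, and $D_i=0$ otherwise. The measure $R_{i-1}$ depends only on $Z_1,\dots,Z_{i-1}$, and $E\xi_{Z_i}(y)=0$ for every $y$. By Lemma 3.2(a) and Fubini's theorem, the $D_i$ are martingale differences with $|D_i|\le B_i$. Hence

$$E\big[(T_M(Q_n)-T_M(Q))^2\,\mathbf 1_{\Omega_n}\big]\le CV_M/n .$$

For the bias, let $k=\lceil r\rceil-1\ge2$. The first $k$ derivatives of $\phi_F$ are bounded by one, and the $k$th is Hölder continuous of order $r-k$ with constant 2. As $|\phi_F|\ge1/2$ on $[-b,b]$, the $k$th derivative of $\Lambda_F$ is Hölder continuous there of the same order, with constant at most $C$. Thus $\Lambda_F''(\tau)$ differs from its Taylor polynomial of degree $k-2$ at zero by at most $C|\tau|^{r-2}$. Lemma 3.3 and the vanishing moments of $\kappa$ yield $|T_M(Q)-\theta|\le CM^{2-r}$.

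Finally $0\le\theta\le1$, so truncation does not increase the error, and $\Omega_n^c$ contributes at most $C/n\le CV_M/n$. $\square$

The next theorem gives the expansion that Tan and Peng obtain for EL-weighted functionals, with (C2) in place of four moments of the errors.

**Theorem 4.2.** *Suppose $EX^4<\infty$ and that (C2) and (C4) hold. Take $M=\infty$ and $\varphi=\varphi_Q$. Then $\varphi(Z)$ has mean zero and finite variance, and*

$$T_\infty(Q_n)=\theta+\frac1n\sum_{i=1}^n\varphi(Z_i)+o_p(n^{-1/2}). \tag{4.2}$$

*If (C1) also holds and $\Gamma=E(\varphi(Z)u(Z)^\top)$, then*

$$T_\infty(\mathbb Q_n)=\theta+\frac1n\sum_{i=1}^n\big(\varphi(Z_i)-\Gamma W_u^{-1}u(Z_i)\big)+o_p(n^{-1/2}). \tag{4.3}$$

*In that case $\sqrt n\,(T_\infty(\mathbb Q_n)-\theta)\Longrightarrow\mathscr N\big(0,\ E\varphi(Z)^2-\Gamma W_u^{-1}\Gamma^\top\big)$.*

*Proof.* The assumptions give $V_\infty<\infty$. The claims about $\varphi(Z)$ follow from Lemma 3.2(a) and Fubini's theorem, and $T_\infty(Q)=\theta$ by Lemma 3.3.

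The $\xi_{Z_i}$ are i.i.d., bounded and centered in the separable Banach space $L^1$. The strong law of large numbers in that space gives

$$\max_{i\le n}\|\Delta_{R_i}-\Delta_Q\|_1=\max_{i\le n}\frac1n\Big\|\sum_{l\le i}\xi_{Z_l}\Big\|_1\to0\qquad\text{a.s.}$$

Choose constants $d_n\to0$, with $d_n\le2\lambda/3$, such that this maximum is at most $d_n$ with probability tending to one. By Lemma 3.2(b), the variables

$$\mathbf 1\big[\|\Delta_{R_{i-1}}-\Delta_Q\|_1\le d_n\big]\,\{\varphi_{R_{i-1}}(Z_i)-\varphi(Z_i)\}$$

are martingale differences with second moments at most $Cd_nV_\infty$. Their average is therefore $o_p(n^{-1/2})$. Together with (4.1), this proves (4.2).

Under (C1), the weights $\pi_{ni}$ exist with probability tending to one, and

$$\zeta_n=W_u^{-1}\frac1n\sum_iu(Z_i)+o_p(n^{-1/2}),\qquad \max_i|\zeta_n^\top u(Z_i)|=o_p(1),$$

see Section 11.2 of Owen (2001). Write $\pi_{ni}=(1+e_i)/n$. Then $\sum_ie_i=0$, and $e_i=-\zeta_n^\top u(Z_i)(1+o_p(1))$ uniformly in $i$. In particular $\max_i|e_i|=o_p(1)$ and $\sum_ie_i^2=O_p(1)$.

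Every $R$ on the segment from $Q_n$ to $\mathbb Q_n$ satisfies

$$\|\Delta_R-\Delta_Q\|_1\le\|\Delta_{Q_n}-\Delta_Q\|_1+a\max_i|e_i|=o_p(1).$$

The segment thus lies in $\mathscr R$ with probability tending to one. Since $\mathbb Q_n-Q_n=n^{-1}\sum_ie_i(\delta_{Z_i}-Q)$, Lemma 3.2(b) and (d) and the Cauchy–Schwarz inequality give

$$\Big|T_\infty(\mathbb Q_n)-T_\infty(Q_n)-\frac1n\sum_ie_i\varphi(Z_i)\Big|\le o_p(1)\,\frac1n\sum_i|e_i|B_i=o_p(n^{-1/2}).$$

As $\varphi(Z)u(Z)$ is integrable, $n^{-1}\sum_ie_i\varphi(Z_i)=-\Gamma\zeta_n+o_p(n^{-1/2})$. This proves (4.3), and the central limit theorem gives the last assertion. $\square$

**Remark 4.1.** Let $\hat b$ be the largest $b\in\{1,\frac12,\frac14,\dots\}$ with $n^{-1}\sum_i\min(1,b|Z_i|)\le c_J+n^{-1/4}$. By Chebyshev's inequality, with probability tending to one $\hat b$ equals the largest member of this set that satisfies (C4). So Theorem 4.2 holds with $b=\hat b$, and the estimator then needs no knowledge of $F$ or $G$.

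## 5. Lower bounds

### 5.1 Necessity of the tail condition

We now show that, under (C3), side information cannot take the place of (1.2).

**Theorem 5.1.** *Suppose (C3) holds and $\int x^4g(x)^J\,dx=\infty$. Let $F_*$ have a finite fourth moment and let $\delta>0$. Then there is a distribution $F$ with $\int(1+x^4)\,d|F-F_*|\le\delta$ and the following property.*

*Let $u$ satisfy (C1) at $Q_{F,G}$, or let $u\equiv0$, and let $D>0$. There is a bounded $\beta$ with $\int\beta\,dF=0$ such that the distributions $dF_t=(1+t\beta)\,dF$ satisfy $\int u\,dQ_{F_t,G}=0$ for all small $|t|$, and every sequence of estimators $\hat\theta_n$ satisfies*

$$\liminf_{n\to\infty}\ \max_{t\in\{0,\,n^{-1/2}\}}Q_{F_t,G}^n\big(\sqrt n\,|\hat\theta_n-\theta(F_t)|\ge D\big)\ge\frac14. \tag{5.1}$$

*If $g$ and $F_*$ are symmetric about zero, then $F$ and all the $F_t$ can be taken symmetric about zero.*

A regular estimator has the same limit distribution along all these submodels. Since $D$ is arbitrary, (5.1) shows that no regular estimator exists at $F$, even with $G$ known and the side information imposed.

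*Proof.* We construct bounded scores which move $\theta$ by a fixed amount while their Fisher information tends to zero. Constants may depend on $g$, $F$ and $J$, but not on $k$.

*Step 1: the distribution $F$.* Choose integers $N_k\ge1$ with $P(|\epsilon|>N_k)\le4^{-k}$. Since the integral in (1.2) diverges, there are $1=x_1<x_2<\cdots\to\infty$ such that the sets $A_k=\{x_k\le|x|<x_{k+1}\}$ satisfy

$$S_k:=\int_{A_k}x^4g(x)^J\,dx\ge kN_k^3L^{JN_k}.$$

Each $S_k$ is finite, because (C3) implies $g\le L$. Let $f=\sum_k2^{-k}S_k^{-1}g^J\mathbf 1_{A_k}$. Then $\int f\le\int x^4f=1$. Put

$$dF=\Big(1-\tau\int f\Big)dF_*+\tau f(x)\,dx,$$

with $\tau\in(0,1)$ so small that $F$ is within the required distance of $F_*$.

Write $q_x(y)=\prod_jg(y_j-x)$, so that $Z$ has density $q=\int q_x\,dF(x)$. By (C3), $q_x\ge L^{-J(1+|x|)}q_0$. Hence $q\ge cq_0$ for some $c>0$.

*Step 2: the scores.* Let $d\nu_k=S_k^{-1}x^2g(x)^J\mathbf 1_{A_k}(x)\,dx$ and $\alpha_k=d\nu_k/dF$. Then

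$$0\le\alpha_k(x)\le\tau^{-1}2^kx^2\mathbf 1_{A_k}(x),\qquad\int x^2\,d\nu_k=1,\qquad\int(1+|x|)\,d\nu_k\to0. \tag{5.2}$$

For a bounded function $\alpha$, write $I(\alpha)=E\{E(\alpha(X)\mid Z)^2\}$. We claim that $I(\alpha_k)\to0$.

Split $\alpha_k(X)$ according to whether $|\epsilon|>N_k$. By (5.2), $E\alpha_k(X)^2=\int\alpha_k\,d\nu_k\le\tau^{-1}2^k$. Jensen's inequality and the independence of $X$ and $\epsilon$ give

$$E\big\{E\big(\alpha_k(X)\mathbf 1[|\epsilon|>N_k]\mid Z\big)^2\big\}\le\tau^{-1}2^{-k}.$$

The conditional expectation of the other part is $\omega_k(Z)$, where

$$\omega_k(y)=\frac1{S_k\,q(y)}\int_{A_k}\mathbf 1[|y-x\mathbf 1|\le N_k]\;q_x(y)\,x^2g(x)^J\,dx .$$

In this integral, $x$ is confined to an interval of length at most $2N_k$, and $|x|\le|y_1|+N_k$. Also $q_x(y)\le L^J$, and (C3) gives $g(x)^J\le L^{JN_k}q_0(y)$. Therefore

$$\omega_k(y)\le CS_k^{-1}L^{JN_k}N_k(|y_1|+N_k)^2 .$$

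Since $|x|\ge1$ on $A_k$, it follows that

$$E\omega_k(Z)^2=E\{\omega_k(Z)\alpha_k(X)\mathbf 1[|\epsilon|\le N_k]\}\le\frac{CL^{JN_k}N_k}{S_k}\int(|x|+2N_k)^2\,d\nu_k\le\frac{9C}k .$$

This proves the claim.

Let $\mathscr A$ be the linear space of bounded functions with mean zero under $F$. In the symmetric case, keep only the even ones. For $\alpha\in\mathscr A$, the path $(1+t\alpha)\,dF$ has Fisher information $I(\alpha)$ at $t=0$ when $Z$ is observed. Along this path $\theta$ has derivative $\dot\theta(\alpha)=E\{(X-EX)^2\alpha(X)\}$ at $t=0$. By the claim and (5.2), the functions $\bar\alpha_k=\alpha_k-\int\alpha_k\,dF\in\mathscr A$ satisfy

$$I(\bar\alpha_k)\to0,\qquad\dot\theta(\bar\alpha_k)\to1 .$$

*Step 3: the side information.* Define the linear map $\Psi:\mathscr A\to\mathbb R^m$ by $\Psi\alpha=E\{\alpha(X)u(Z)\}$. Conditioning on $Z$ gives $|\Psi\bar\alpha_k|^2\le I(\bar\alpha_k)E|u(Z)|^2\to0$.

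The range of $\Psi$ is finite dimensional. So $\Psi$ has a linear right inverse $\Psi^+$ on its range, and $\Psi^+$ is continuous for the supremum norm on $\mathscr A$. Put $\beta_k=\bar\alpha_k-\Psi^+\Psi\bar\alpha_k$. Then $\Psi\beta_k=0$ and $\|\beta_k-\bar\alpha_k\|_\infty\to0$. Hence $I(\beta_k)\to0$ and $\dot\theta(\beta_k)\to1$, so the information bound under the side information is infinite.

Take $\beta=3D\beta_k/\dot\theta(\beta_k)$, with $k$ so large that $I(\beta)\le1/4$. Then $\int u\,dQ_{F_t,G}=t\Psi\beta=0$, and $\sqrt n\{\theta(F_{n^{-1/2}})-\theta(F)\}\to3D$. The density of $Q_{F_t,G}$ with respect to $Q_{F,G}$ is $1+tE(\beta(X)\mid Z)$. The two product measures in (5.1) thus have chi-square divergence at most $e^{1/4}-1<1$, and total variation distance at most $1/2$. For large $n$ the two events $\{\sqrt n|\hat\theta_n-\theta(F_t)|<D\}$ are disjoint. The two probabilities in (5.1) therefore sum to at least $1/2$. $\square$

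For $r>2$, let $\mathscr F_r=\{F:E|X-EX|^r\le1\}$. For a class $\mathscr G$ of error distributions, define the minimax risk

$$\mathscr E_n(r,\mathscr G)=\inf_{\hat\theta_n}\ \sup_{F\in\mathscr F_r,\ G\in\mathscr G}\ \{E(\hat\theta_n-\theta(F))^2\}^{1/2}.$$

**Corollary 5.1.** *Under (C3), $\mathscr E_n(4,\{G\})=O(n^{-1/2})$ if and only if $\int x^4g(x)^J\,dx<\infty$. If the integral diverges, then $\sqrt n\,\mathscr E_n(4,\{G\})\to\infty$.*

*Proof.* Suppose the integral is finite. By translation invariance of $T_\infty$, we may assume $EX=0$. Then one $b$ satisfies (C4) for all such $F\in\mathscr F_4$, and Theorem 4.1 with $M=\infty$ gives the rate.

If the integral diverges, apply Theorem 5.1 with $F_*=\delta_0$, $u\equiv0$ and $\delta=1/40$. For large $n$, both distributions in (5.1) lie in $\mathscr F_4$. Hence $\liminf_n\sqrt n\,\mathscr E_n(4,\{G\})\ge D/2$ for every $D$. $\square$

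### 5.2 Minimax rates

The last theorem gives the rate on both sides of the threshold.

**Theorem 5.2.** *Let $r>2$ and $p>0$, and consider one of the following cases.*

(i) *$\mathscr G$ consists of all $G$ with $E|\epsilon_{11}|^p\le1$, and $s_0=pJ$.*

(ii) *$\mathscr G$ consists of those $G$ in* (i) *which have a density unimodal about zero, and $s_0=(p+1)J-1$.*

(iii) *$\mathscr G$ consists of a single $G$, whose density lies between two positive multiples of $(1+|x|)^{-p-1}$, and $s_0=(p+1)J-1\ne4$.*

*Let $s=\min(4,r,s_0)$. There are positive constants $c$ and $C$ such that for all $n\ge2$,*

$$c\,n^{-(r-2)/(2r-s)}\le\mathscr E_n(r,\mathscr G)\le C\,n^{-(r-2)/(2r-s)} .$$

*The lower bound remains true if the estimator is told $G$ and $F$ is required to be symmetric about zero. In* (i) *and* (ii)*, $G$ may be required to be symmetric as well.*

*Proof.* Put $M=n^{1/(2r-s)}$, so that the stated rate is $M^{2-r}$.

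*Upper bound.* We use the estimator of Theorem 4.1, and by translation invariance we assume $EX=0$. The resulting family of distributions of $Z$ is tight, so one $b$ satisfies (C4) for all of them.

We check that $V_M\le CM^{4-s}$. Note that $\psi(x)\le M^{4-s}(1+|x|)^s$. Since $s\le r$, this bounds $E\psi(X)$. In case (i),

$$\sum_x(1+|x|)^{s_0}\gamma(x)^J\le\Big\{\sum_x(1+|x|)^p\gamma(x)\Big\}^J\le C.$$

In case (ii), the sum on the left is bounded by (2.1). In case (iii), $\gamma(x)^J\le C(1+|x|)^{-s_0-1}$. Then $\sum_x\psi(x)\gamma(x)^J$ is at most $CM^{4-s_0}$ if $s_0<4$, and at most $C$ if $s_0>4$. Thus $V_M\le CM^{4-s}$ in every case. As $M^{4-s}/n=M^{4-2r}$, Theorem 4.1 gives the upper bound.

*Lower bound.* We find symmetric $F_0,F_1\in\mathscr F_r$ and one $G\in\mathscr G$ with two properties. First, $|\theta(F_1)-\theta(F_0)|\ge cM^{2-r}$. Second, with $P_l=Q_{F_l,G}$, the affinity $\int\min(dP_0^n,dP_1^n)$ is bounded away from zero. Le Cam's two-point argument then gives the result. The second property follows from $\chi^2(P_1,P_0)\le C/n$, because the affinity is at least $\frac12\{1+\chi^2(P_1,P_0)\}^{-n}$, see Section 2.4 of Tsybakov (2009).

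If $s=4$, take $F_l=(1-t_l)\delta_0+t_l(\delta_{-1}+\delta_1)/2$, with $t_0=1/2$ and $t_1=1/2+1/(4\sqrt n)$. Then $\theta(F_l)=t_l$, and $\chi^2(P_1,P_0)\le\chi^2(F_1,F_0)=1/(4n)$ for every $G$.

Now let $s<4$. Let $\Pi$ be uniform on $\{-M,M\}$ in case (i), and uniform on $[-M,M]$ in cases (ii) and (iii). Take

$$F_0=\delta_0,\qquad F_1=(1-M^{-r})\delta_0+M^{-r}\Pi .$$

Both belong to $\mathscr F_r$, and $\theta(F_1)-\theta(F_0)\ge M^{2-r}/3$.

If $s=r$, then $M^{-r}=1/n$. Hence $P_1^n\ge(1-1/n)^nP_0^n\ge P_0^n/4$ for every $G$, and the affinity is at least $1/4$.

If $s=s_0$, we use $\chi^2(P_1,P_0)=M^{-2r}\chi^2(Q_{\Pi,G},P_0)$ and $M^{s_0-2r}=1/n$. It remains to find $G\in\mathscr G$ with

$$\chi^2(Q_{\Pi,G},P_0)\le CM^{s_0}. \tag{5.3}$$

Put $w=c_0M^{-p}$, where $c_0\le1/2$ is a small positive constant depending on $p$.

In case (i), let $G$ give mass $w^{|k|}(1-w)/(1+w)$ to the point $kM$, for $k\in\mathbb Z$. Then $E|\epsilon_{11}|^p\le2c_0\sum_{k\ge1}k^p2^{1-k}\le1$. A shift by $\pm M$ multiplies each mass by at most $1/w$. Hence $dQ_{\Pi,G}/dP_0\le w^{-J}=CM^{pJ}$, which implies (5.3).

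In case (ii), take

$$g(x)=\frac{1-w}2\,\mathbf 1[|x|\le1]+\frac w{2M}\,e^{-|x|/M}.$$

This density is symmetric and unimodal. Its $p$th absolute moment is at most $(p+1)^{-1}+c_0\int_0^\infty x^pe^{-x}dx\le1$. In case (iii), take the given density.

In both cases $g\le C$, and $g(y)\ge cM^{-p-1}$ for $|y|\le2M$. Also $g(y-x)\le Cg(y)$ for $|y|>2M$ and $|x|\le M$. Consequently

$$\frac{g(y-x)}{g(y)}\le C+CM^{p+1}g(y-x),\qquad y\in\mathbb R,\ |x|\le M .$$

Let $g_2$ be the density of $\epsilon_{11}-\epsilon_{12}$. It is bounded by $C$, so $\int g_2^J\le C$. Since $\Pi$ has density at most $1/(2M)$,

$$\begin{aligned}1+\chi^2(Q_{\Pi,G},P_0)&=\iint\Big\{\int\frac{g(y-x)g(y-x')}{g(y)}\,dy\Big\}^Jd\Pi(x)\,d\Pi(x')\\&\le C+CM^{(p+1)J}\iint g_2(x-x')^J\,d\Pi(x)\,d\Pi(x')\ \le\ CM^{(p+1)J-1}.\end{aligned}$$

This proves (5.3) and completes the proof. $\square$

## REFERENCES

Arvesen, J. N. (1969), "Jackknifing U-statistics," *Ann. Math. Statist.*, 40, 2076–2100.

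Bonhomme, S. and Robin, J.-M. (2010), "Generalized non-parametric deconvolution with an application to earnings dynamics," *Review of Economic Studies*, 77, 491–533.

Buchmann, B. and Grübel, R. (2003), "Decompounding: an estimation problem for Poisson random sums," *Ann. Statist.*, 31, 1054–1074.

Cox, D. R. and Hall, P. (2002), "Estimation in a simple random effects model with nonnormal distributions," *Biometrika*, 89, 831–840.

Hall, P. and Yao, Q. (2003), "Inference in components of variance models with low replication," *Ann. Statist.*, 31, 414–441.

Hoeffding, W. (1948), "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, 19, 293–325.

Jourdain, B. and Tse, A. (2021), "Central limit theorem over non-linear functionals of empirical measures with applications to the mean-field fluctuation of interacting diffusions," *Electron. J. Probab.*, 26.

Kotlarski, I. (1967), "On characterizing the gamma and the normal distribution," *Pacific J. Math.*, 20, 69–76.

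Li, T. and Vuong, Q. (1998), "Nonparametric estimation of the measurement error model using multiple indicators," *J. Multiv. Anal.*, 65, 139–165.

Owen, A. (2001), *Empirical Likelihood*, London, UK: Chapman & Hall/CRC.

Qin, J. and Lawless, J. (1994), "Empirical likelihood and general estimating equations," *Ann. Statist.*, 22, 300–325.

Tan, F. and Peng, H. (n.d.), "An easy empirical likelihood approach to efficient estimation in models with side information," Indiana University Purdue University Indianapolis.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York, USA: Springer.

van der Vaart, A. W. (1991), "On differentiable functionals," *Ann. Statist.*, 19, 178–204.

Wang, S. and Peng, H. (2023), "Easy maximum empirical likelihood estimation of linear functionals of a probability measure with infinitely many constraints," arXiv:2302.14768.

Wu, P., Stute, W. and Zhu, L.-X. (2012), "Efficient estimation of moments in linear mixed models," *Bernoulli*, 18, 206–228.

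Yeredor, A. (2000), "Blind source separation via the second characteristic function," *Signal Processing*, 80, 897–902.

Yuan, A., He, W., Wang, B. and Qin, G. (2012), "U-statistic with side information," *J. Multiv. Anal.*, 111, 20–38.

Zhang, B. (1995), "M-estimation and quantile estimation in the presence of auxiliary information," *J. Statist. Plan. Infer.*, 44, 77–94.
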